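# On the Effect of Monotonizing the Training Set on a Subsequent Learner

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider isotonic classification as a preprocessing step: the training labels are replaced by the nearest monotone labels, and a linear classifier is then fitted by empirical risk minimization. We ask whether this step can change the rate of convergence of the linear classifier, and show that it can, in both directions. For two attributes, any number of classes, and distributions of smoothness $\beta\in(1,2]$, the cube-root rate $n^{-1/3}$ is replaced by $n^{-\min\{\beta/4,\,3/8\}+o(1)}$, and neither exponent can be improved. Thus monotonization always helps when $\beta>4/3$, and it can hurt when $\beta<4/3$. For $\beta\ge 3/2$ it lowers the excess risk from $n^{-2/3}$ to $n^{-3/4+o(1)}$ with no tuning parameter. The proof rests on a locality theorem: the new labels near the class boundary can be computed exactly from the objects within distance $n^{-1/4+o(1)}$.

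**Index Terms**—Monotonicity constraints, ordinal classification, isotonic classification, relabeling, maximum score estimator, cube-root asymptotics, decay of correlations

## 1 Introduction

When class labels are known to increase with the attributes, a training set can be repaired before it is used. One replaces its labels by the nearest monotone ones and passes the result to an ordinary learning algorithm. Kotłowski and Słowiński [1] call the repair *isotonic classification*. They prove that it is consistent as a classifier in its own right, and they report an experiment in which it never increased the error of four learners trained after it. Other work on relabeling is mainly algorithmic or empirical [2], [3], [4]. The experiment raises a question that appears not to have been studied: *can monotonization change the rate at which the subsequent learner converges?*

We take as the subsequent learner empirical risk minimization over linear classifiers. For two classes this is Manski's maximum score estimator [5], which locates the class boundary at the rate $n^{-1/3}$ [6]. Existing theory gives no reason to expect a gain. With two attributes, the risk bounds for isotonic methods are of order $n^{-1/2}$ up to logarithms [7], [8]. They place the boundary of the new labels only within about $n^{-1/4}$ of the true one.

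The contribution of this paper has two parts. First, we determine the exponents for two attributes. In the table, $\beta$ is the smoothness of the distribution, and factors $n^{o(1)}$ are omitted.

| Smoothness | Original labels | Monotonized labels (worst case) | Effect |
|---|---|---|---|
| $1<\beta<4/3$ | $n^{-1/3}$ | $n^{-\beta/4}$ | can be slower |
| $4/3<\beta<3/2$ | $n^{-1/3}$ | $n^{-\beta/4}$ | always faster |
| $\beta\ge3/2$ | $n^{-1/3}$ | $n^{-3/8}$ | always faster |

No learner that sees only the monotonized data can beat the exponent $3/8$, even in a logistic model. We also give an example of harm for every number of attributes $m\ge2$.

Second, we prove that isotonic classification in the plane is local. Its boundary consists of about $n^{1/4}$ nearly independent and nearly symmetric pieces, each with an error of at most about $n^{-1/4}$. A line fitted to them averages these errors, which gives $n^{-3/8}$.

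The closest statistical results use kernels. Horowitz [9] smooths the empirical risk, and Gao and Xu [10] replace the labels by a kernel regression estimate. Both reach $n^{-2/5}$ for $\beta=2$ with a suitably chosen bandwidth. Monotonization does not match this rate, but it has no bandwidth and leaves the learner unchanged, and its exponent is the minimax one at $\beta=3/2$. Averaging over deliberately split samples is also known to accelerate cube-root estimators [11].

The locality proof borrows from the theory of the random field Ising model. The comparison of a boundary effect with a bulk fluctuation is due to Aizenman and Wehr [12], and its iteration over scales is modeled on [13], [14], [15]. We also use a theorem of Shor [16] and a polygonal decomposition of the kind found in [17], [18], [19]. To our knowledge, the locality theorem and the rates after monotonization are new.

## 2 Problem Statement

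Let $(x_i,y_i)$, $i=1,\dots,n$, be an i.i.d. sample from a distribution $P$ on $[0,1]^m\times\{1,\dots,K\}$. Except in Theorem 3, $m=2$. We write $x\succeq x'$ for coordinatewise dominance, and $z^\uparrow=\{x:x\succeq z\}$, $z^\downarrow=\{x:x\preceq z\}$. A set $V$ is *upper* if $z\in V$ implies $z^\uparrow\subseteq V$, and *lower* sets are defined symmetrically. We assume that $P$ is *monotonically constrained*: each $\eta_k(x)=P(y\ge k\mid x)$ is monotone. The risk is $L(h)=\mathbb E|y-h(x)|$, and $h^*$ is the Bayes classifier.

An *isotonic classification* $\hat{\mathbf d}$ minimizes $\sum_i|y_i-d_i|$ over label vectors such that $x_i\succeq x_j$ implies $d_i\ge d_j$. We use two consequences of [1, Theorems 3, 8, 10]:

- For each $k$, the vector $(1_{\hat d_i\ge k})$ is an isotonic classification of $(1_{y_i\ge k})$.
- For two classes there is a smallest isotonic classification, and it is a nondecreasing function of the labels.

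A *linear classifier* has the form $h(x)=1+\sum_{k=2}^K1_{a\cdot x>b_k}$ with $b_2\le\dots\le b_K$. Among linear classifiers, let
$$\hat h_n\in\arg\min_h\sum_i|y_i-h(x_i)|,\qquad \tilde h_n\in\arg\min_h\sum_i|\hat d_i-h(x_i)|.$$
Statements about these classifiers hold for all choices of $\hat{\mathbf d}$ and of the minimizers. "With high probability" means with probability tending to one.

Let $\beta\in(1,2]$. We call $P$ *$\beta$-regular* if:

1. $P(x)$ has a positive density. This density and all $\eta_k$ have gradients that are Hölder continuous with exponent $\beta-1$ on $[0,1]^2$.
2. There are $a\in(0,\infty)^2$ and $b_2<\dots<b_K$ such that $\{\eta_k=1/2\}$ is the segment $\{a\cdot x=b_k\}$. This segment meets the interior of the square, and $\nabla\eta_k\neq0$ on it.

Then $h^*$ is linear and $|2\eta_k(x)-1|\asymp|a\cdot x-b_k|$. Put $\operatorname{dist}(h)=\mathbb E|h(x)-h^*(x)|$. For a linear $h$ with small $\operatorname{dist}(h)$, this quantity is comparable to the largest displacement of a boundary segment, and $L(h)-L(h^*)\asymp\operatorname{dist}(h)^2$.

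**Theorem 1.** *Let $P$ be $\beta$-regular. For every $\varepsilon>0$, with high probability,*
$$\operatorname{dist}(\tilde h_n)\le n^{-\min\{\beta/4,\,3/8\}+\varepsilon}.\tag{1}$$
*On the other hand,*
$$\lim_{\tau\to0}\limsup_{n\to\infty}\Pr\{\operatorname{dist}(\hat h_n)\le\tau n^{-1/3}\}=0.\tag{2}$$

Statement (2) is the usual cube-root phenomenon [6], included for comparison. The next theorem shows that both exponents in (1) are sharp. For two classes we use the labels $0,1$ and write $\eta(x)=P(y=1\mid x)$.

**Theorem 2.** *Let $x$ be uniform on $[0,1]^2$, let $t=x^1+x^2-1$, and let $\varepsilon>0$.*

1. *If $1<\beta<3/2$ and $\eta=\frac12+\frac t4+\frac18|t|^\beta$, then $P$ is $\beta$-regular and $\operatorname{dist}(\tilde h_n)\ge n^{-\beta/4-\varepsilon}$ with high probability.*
2. *Let $\eta=1/(1+e^{b-t})$, and let $\hat{\mathbf d}$ be the smallest isotonic classification. The total variation distance between the laws of $(x_i,\hat d_i)_{i\le n}$ for $b=0$ and for $b=n^{-3/8-\varepsilon}$ tends to zero.*

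In part 2, the original data determine $b$ at the rate $n^{-1/2}$. Monotonization therefore destroys information, even though it improves the empirical risk minimizer.

At $\beta=3/2$ the exponent $3/8$ cannot be improved uniformly even with the original data. Compare $\eta=\frac12+\frac t4$ with $\frac12+\frac14\big(t-n^{-3/8}\phi(n^{1/4}t)\big)$, where $\phi$ is a smooth bump equal to one near zero. The Hölder norms and the Kullback–Leibler divergence between the samples stay bounded, while the boundaries are of order $n^{-3/8}$ apart.

Without smoothness, the harm can be much larger.

**Theorem 3.** *Let $x$ be uniform on $[0,1]^m$, $m\ge2$. Let $\eta=1$ on $H=\{\sum_jx^j>m/2\}$ and $\eta=\frac12-\mu$ elsewhere, where $\mu>0$ is a sufficiently small constant. Then $\operatorname{dist}(\hat h_n)=O_P(n^{-1}\log n)$, whereas $\operatorname{dist}(\tilde h_n)\ge cn^{-1/m}$ with high probability, for some $c>0$.*

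## 3 The Boundary of Isotonic Classification

In this section, we represent a binary isotonic classification by a Lipschitz path and establish two geometric properties of this path. Throughout, $\varepsilon>0$ is small and fixed, and $n$ is large. The constants $c,C>0$ may depend on $P$ and $\varepsilon$.

### 3.1 Rescaling

Fix $k$ and put $\xi_i=2\cdot1_{y_i\ge k}-1$. Apply the map $x\mapsto\sqrt n(a_1x^1,a_2x^2)$, followed by a translation. This preserves dominance and turns the square into a box $Q$, where a *box* is an axis-parallel rectangle. In the coordinates
$$u=(x^1-x^2)/2,\qquad s=(x^1+x^2)/2,$$
the relation $x\succeq x'$ reads $s-s'\ge|u-u'|$. We choose the translation so that the Bayes boundary is $\{s=0,\ 0\le u\le\Lambda\}$, where $\Lambda\asymp\sqrt n$. Areas $|F|$ are measured in the $x$ coordinates.

Until the end of Section 5.3, the sample size is Poisson with mean $n$. The objects then form a Poisson process on $Q$ with some intensity $f$. Put $g(x)=\mathbb E[\xi\mid x]$ and
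$$\lambda=\log n,\qquad R=n^{1/4}\lambda^2,\qquad \zeta=\varepsilon/40,\qquad M=\lfloor\Lambda n^{-1/4-\varepsilon}\rfloor,\qquad w=\Lambda/M\sim n^{1/4+\varepsilon}.$$
Let $I_0=[2w,\Lambda-2w]$, so that $\{u\in I_0,\ |s|\le2w\}\subseteq Q$. Divide $[0,\Lambda]$ into $M$ *windows* of length $w$. For a window $J$, let $J^*$ be its union with its two neighbors, and call $J$ *inner* if $J^*\subseteq I_0$. Let $B_J$ be the square box with diagonal $\{u\in J^*,\ s=0\}$.

We use only the following two properties, and we allow $f$ and $g$ to depend on $n$.

**(A)** On $Q$ we have $c\le f\le C$, $|\nabla f|\le C/\sqrt n$, and $|g|\le C(|s|+R)/\sqrt n$. Moreover, $g\operatorname{sgn}s\ge cR/\sqrt n$ wherever $|s|\ge R/2$.

**(B)** There is $\kappa$ with $w^3/n\le\kappa=o(1)$ such that, for each inner window $J$,
$$\int_{B_J}\big[(\log f-A)^2+(g-\gamma s)^2\big]\,dx\le\kappa^2$$
for some affine function $A$ and some number $\gamma$ with $|\nabla A|,|\gamma|\le C/\sqrt n$.

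A $\beta$-regular distribution satisfies (A). Taylor expansion at the center of $B_J$ gives (B) with
$$\kappa=Cw(w/\sqrt n)^\beta,\tag{3}$$
provided that $\varepsilon<(\beta-1)/12$.

### 3.2 Typical Samples

Let $N(F)$ be the number of objects in $F$, and let $S(F)=\sum_{x_i\in F}\xi_i$. Isotonic classifications correspond to upper sets that maximize $S$.

A *corner set* has the form $V\cap z^\downarrow\cap Q$ with $V$ upper, or $V\cap z^\uparrow\cap Q$ with $V$ lower. Here $z\in Q$, and the quadrant may be open or closed. In particular, the intersection of an upper set with a box in $Q$ is a corner set.

**Lemma 1.** *There is an event $\mathcal G$ of probability $1-O(n^{-10})$ on which the following hold.*

1. *For every triangle or box $F\subseteq Q$, with any part of its boundary,*
$$\Big|N(F)-\int_Ff\Big|+\Big|S(F)-\int_Ffg\Big|\le C\big(\sqrt{\lambda|F|}+\lambda\big).$$
2. *For every corner set $F$, the same expression is at most $\lambda^3(\sqrt{|F|}+1)$.*
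3. *For every open box $B\subseteq Q\cap\{|s|\le3R\}$ with $n^{2\zeta}\le|B|\le n^{1/2-2\zeta}$, some upper set $V$ satisfies $S(V\cap B)\ge c\lambda^{3/4}\sqrt{|B|}$.*

The proof is in the Appendix. A corner set $F\subseteq\{|s|\le3R\}$ has area at most $CR^2$, so $|\int_Ffg|\le C\lambda^4\sqrt{|F|}$. Part 2 also gives $|F|\le C(N(F)+\lambda^6)$. Hence, on $\mathcal G$, every such set satisfies
$$|S(F)|\le\lambda^5\big(\sqrt{|F|}+1\big),\qquad |S(F)|\le\lambda^9\sqrt{N(F)}.\tag{4}$$

### 3.3 Optimal Paths

A *path* on an interval $I$ is a 1-Lipschitz function $p:I\to\mathbb R$. When needed, we extend it by constants outside $I$. Object $i$ is *above* $p$ if $s_i>p(u_i)$. The *score* $S_I(p)$ is the sum of $\xi_i$ over the objects above $p$ with $u_i\in I$, the right end of $I$ being excluded.

A path is *optimal* if it has the largest score among paths with the same end values. Restrictions of optimal paths are optimal. Also,
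$$S_I(p\vee p')+S_I(p\wedge p')=S_I(p)+S_I(p'),\tag{5}$$
so optimal paths with given end values are closed under $\vee$ and $\wedge$.

The *boundary path* of a binary isotonic classification is
$$p(u)=\max\Big\{-n,\ \max_{j:\hat d_j=0}\big(s_j-|u-u_j|\big)\Big\}.$$
The objects above it are exactly those with $\hat d_i=1$, and it is optimal on every interval.

**Lemma 2.** *On $\mathcal G$, the following hold.*

1. *Every isotonic classification equals $1_{s>0}$ at all objects with $|s|\ge R$ whose distance from $\partial Q$ is at least $R$.*
2. *Every boundary path satisfies $|p|\le R$ on $I_0$.*
3. *An optimal path on $I\subseteq I_0$ with end values in $[-R,R]$ satisfies $|p|\le R$ at distance at least $R/2$ from the ends of $I$. Hence $|p|\le2R$ on $I$.*

**Proof.** Suppose that an upper set $V$ contains a point $x\in Q$ with $s(x)\le-R$, and that $z=x+(R/2,R/2)$ lies in $Q$. The corner set $F=V\cap z^\downarrow\cap Q$ has area at least $R^2/4$ and lies in $\{s\le-R/2\}$. Therefore
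$$S(F)\le-cR|F|/\sqrt n+\lambda^3\big(\sqrt{|F|}+1\big)<0,$$
and the upper set $V\setminus z^\downarrow$ is strictly better than $V$. Together with the symmetric argument for lower sets, this proves parts 1 and 2.

For part 3, suppose $p(u)<-R$ at distance at least $R/2$ from the ends. Take $V=\{s>p\}$, and take $x$ with coordinates $(u,-R)$. Removing $z^\downarrow$ replaces $p$ by $p\vee(-R/2-|\cdot-u|)$. This keeps the end values and raises the score, a contradiction. The upper bound is symmetric. □

### 3.4 Spans

Given a path $p$, the *span* $\sigma(J)$ of an interval $J$ is the square root of the area of the box whose opposite corners are the two ends of the graph of $p$ over $J$. Enlarging $J$ does not decrease its span. A path parallel to an attribute axis has span zero. The next lemma shows that optimal paths avoid this degeneracy on all polynomial scales in the relevant range.

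**Lemma 3.** *On $\mathcal G$, let $p$ be optimal on $I\subseteq I_0$, with $|p|\le2R$ and $|I|\ge8R$. If $n^\zeta\le r\le n^{1/4-2\zeta}$, then $I$ contains at least $n^{-2\zeta}|I|/r$ nonoverlapping intervals of span at least $r$.*

The proof is in the Appendix.

## 4 Locality

In this section, we show that an optimal path forgets its end values within one window.

### 4.1 The Defect of an Interval

Let $I\subseteq I_0$ with $|I|\ge2R$. For $a,b\in[-R,R]$, let $Z_I(a,b)$ be the best score of a path with end values $a,b$. Define the *defect*
$$T(I)=Z_I(R,R)+Z_I(-R,-R)-Z_I(R,-R)-Z_I(-R,R).$$
By (5), $Z_I$ is supermodular. Its increments over rectangles are additive, so for $a\le a'$ and $b\le b'$,
$$0\le Z_I(a',b')+Z_I(a,b)-Z_I(a',b)-Z_I(a,b')\le T(I).\tag{6}$$
Thus $T(I)$ is a nonnegative integer, and $T(I)=0$ means that the two ends do not interact.

Divide $I$ into consecutive intervals $I_1,I_2,I_3$ of equal length $W\ge16R$. Call a path on $I$ *high* if both its end values are $R$, and *low* if both are $-R$. Let $U$ be the set of objects with $u_i\in I_2$ that are above every optimal low path and above no optimal high path. We bound the number $|U|$ of these objects from both sides.

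**Lemma 4.** *On $\mathcal G$, we have $|U|\ge n^{-9\zeta}\,W\,T(I)$.*

**Proof.** Assume $T=T(I)\ge1$. There are finitely many labelings, so by (5) we can choose an optimal high path $p^+$ and an optimal low path $p^-$ with
$$U=\{i:u_i\in I_2,\ p^-(u_i)<s_i\le p^+(u_i)\}.$$
If a high path $p$ meets $p^-$, then exchanging their tails gives
$$T\le S_I(p^+)-S_I(p).\tag{7}$$
In particular, $p^+>p^-$ on $I$.

Let $I'$ be $I_2$ shortened by $3R$ at each end. For a point $z$ of the graph of $p^-$ over $I'$, put
$$F_z=\{(u,s):\ s(z)+|u-u(z)|<s\le p^+(u)\}.$$
By Lemma 2, this corner set lies in $\{u\in I_2,\ |s|\le R\}$. All its objects belong to $U$. Applying (7) to $p=p^+\wedge(s(z)+|\cdot-u(z)|)$ gives $T\le-S(F_z)$. By (4),
$$N(F_z)\ge T^2/\lambda^{18},\qquad T\le n^{1/4+\zeta}.\tag{8}$$

Put $r=\min\{n^\zeta T,\ n^{1/4-2\zeta}\}$, so that $n^{-3\zeta}T\le r\le n^\zeta T$. Lemma 3 gives successive points $z_0,\dots,z_q$ on the graph of $p^-$ over $I'$, with $q\ge n^{-2\zeta}W/(2r)$. The box with corners $z_{j-1},z_j$ has width $\alpha_j$ and height $\alpha_j'$ satisfying $\alpha_j\alpha'_j\ge r^2$. All widths lie between $c/\sqrt n$ and $C\sqrt n$. Hence any $\lceil3\lambda\rceil$ consecutive boxes include two adjacent ones with $\alpha_{j+1}\ge\alpha_j/2$.

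Group the boxes into stretches of $2\lceil3\lambda\rceil$ boxes. Since $q\ge8\lambda^2$, there are at least $n^{-3\zeta}W/r$ complete stretches. We claim that the open $u$-range of each stretch contains at least $n^{-3\zeta}r^2$ objects of $U$.

Let $z$ be the middle point of a stretch. If $F_z$ lies in its open $u$-range, the claim follows from (8). Otherwise, some $x\in F_z$ lies at or beyond an end $z'$ of the stretch. Since $p^-$ is 1-Lipschitz, $x$ dominates both $z$ and $z'$. Choose adjacent boxes between $z$ and $z'$ with $\alpha_{j+1}\ge\alpha_j/2$. Consider the open box with lower corner $z_j$ and upper corner $z_{j-1}\vee z_{j+1}$, the coordinatewise maximum. It lies in the $u$-range of the stretch and above $p^-$. It lies below $p^+$ because $x$ dominates it. Its area is $\alpha_{j+1}\alpha'_j\ge r^2/2$, so it contains at least $cr^2$ objects by Lemma 1. This proves the claim.

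Summing over the stretches gives $|U|\ge n^{-6\zeta}Wr\ge n^{-9\zeta}WT$. □

The upper bound is an argument of Aizenman–Wehr type.

**Lemma 5.** $\mathbb E\big[|U|1_{\mathcal G}\big]\le C\sqrt{RW}\,\big(\mathbb ET(I_1)+\mathbb ET(I_3)\big)$.

**Proof.** Restrict attention to paths whose values at both ends of $I_2$ lie in $[-R,R]$. The best scores of restricted high and low paths are
$$Y^\pm=\max_{a,b\in[-R,R]}\big\{Z_{I_1}(\pm R,a)+Z_{I_2}(a,b)+Z_{I_3}(b,\pm R)\big\}.$$
Call the objects in $\{u\in I_2,\ |s|\le R\}$ *free*, and let $N_2$ be their number. Let $U'$ be the set of free objects defined like $U$, but using the restricted optima. By Lemma 2, $U'=U$ on $\mathcal G$.

Condition on all positions and on all labels except the free ones. By (6), $\Delta=Y^--Y^+$ then takes values in a fixed interval of length $T(I_1)+T(I_3)$.

The function $\Delta$ is nondecreasing in the labels. To see this, let $\xi\le\xi'$, let $p$ attain $Y^-(\xi)$, and let $p'$ attain $Y^+(\xi')$. Using $p\wedge p'$ and $p\vee p'$ as competitors gives
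$$Y^-(\xi')+Y^+(\xi)\ge Y^+(\xi')+Y^-(\xi)+\sum_{p(u_i)<s_i\le p'(u_i)}(\xi'_i-\xi_i).$$

Moreover, if $i\in U'$, then flipping $\xi_i$ changes $\Delta$ by at least one, because scores are integers. Indeed, raising $\xi_i$ raises $Y^-$ by two and $Y^+$ by at most one. Lowering $\xi_i$ leaves $Y^+$ unchanged and lowers $Y^-$ by at least one.

It follows that, conditionally, each free object satisfies
$$\operatorname{Cov}(\Delta,\xi_i)=\tfrac12\big(1-g(x_i)^2\big)\,\mathbb E\big[\Delta|_{\xi_i=1}-\Delta|_{\xi_i=-1}\big]\ge\tfrac14\Pr\{i\in U'\}.\tag{9}$$
Sum over the free objects and apply the Cauchy–Schwarz inequality. The conditional mean of $|U'|$ is then at most $2(T(I_1)+T(I_3))\sqrt{N_2}$. Finally, $N_2$ is independent of the two defects, and $\mathbb EN_2\le CRW$. □

### 4.2 Exact Decoupling

Let $J$ be an inner window. A *local path* on $J$ is the restriction to $J$ of an optimal path on $J^*$ with both end values zero. Such paths stay in $B_J$, so the set of local paths depends only on the objects in $B_J$.

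**Theorem 4.** *Assume (A). With probability $1-O(n^{-2})$, the boundary path of every isotonic classification restricts to a local path on every inner window.*

**Proof.** Let $\tau_j$ be the supremum of $\mathbb ET(I)$ over intervals $I\subseteq I_0$ of length $3^{-j}w$. Since $T(I)\le4N(Q)$, we have $\tau_j\le4n$ and $\mathbb E[T(I)1_{\mathcal G^c}]\le Cn^{-4}$. For $j\le\lceil20/\varepsilon\rceil$, Lemmas 4 and 5 give
$$\tau_j\le Cn^{9\zeta}\sqrt{R/w}\;\tau_{j+1}+Cn^{-4}\le n^{-\varepsilon/4}\tau_{j+1}+Cn^{-4}.$$
Iterating yields $\tau_0\le Cn^{-4}$. Defects are integers, so with probability $1-O(n^{-2})$ the event $\mathcal G$ holds and every window in $I_0$ has defect zero.

On this event, let $p$ be a boundary path restricted to $J^*$, and let $p_0$ be optimal on $J^*$ with zero end values. By Lemma 2, their values at the ends of $J$ and of $J^*$ lie in $[-R,R]$. Exchange their parts over $J$, and reconnect optimally over the two neighboring windows. By (6), the sum of the two scores does not change. Both new paths are therefore optimal. One of them has zero end values and agrees with $p$ on $J$. □

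## 5 Learning from the Monotonized Data

Let $\overline p_J$ and $\underline p_J$ be the pointwise supremum and infimum of the local paths on $J$, and put $p_J=(\overline p_J+\underline p_J)/2$. These are paths bounded by $2w$. Along each residue class of windows modulo three, they are independent.

### 5.1 Nonuniqueness

Isotonic classification is usually not unique. We first show that the choice has little effect.

**Lemma 6.** $\mathbb E\int_J(\overline p_J-\underline p_J)\,du\le C\lambda^4w$.

**Proof.** Let $p$ be a path on $J$ with $|p|\le R$, and let $F=\{u\in J,\ p(u)<s\le R\}$. Comparing $p$ with its chord writes $1_F$ as a signed sum of the indicators of one corner set and three triangles, each of area at most $Cw^2$. Hence, on $\mathcal G$,
$$\Big|N(F)-\int_Ff\Big|\le C\lambda^3w,\qquad|S(F)|\le C\lambda^4w.\tag{10}$$

For each object in $\{u\in J,\ |s|\le R\}$, let $\phi_i$ be $2$, $1$ or $0$ according as it is above all, some but not all, or none of the local paths. Then $\phi_i$ is nondecreasing in $\xi_i$. If $\phi_i=1$, flipping $\xi_i$ changes it. As in (9),
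$$\mathbb E\,\#\{i:\phi_i=1\}\le4\,\mathbb E\sum_i\big(\xi_i-g(x_i)\big)\phi_i.$$
On $\mathcal G$, by (5) and Lemma 2, $\sum_i\xi_i\phi_i$ is a sum of two terms $S(F)$ of the kind in (10). Also $\mathbb E\sum_i|g(x_i)|\le C\lambda^4w$, and $\mathcal G^c$ contributes negligibly. Thus $\mathbb E\,\#\{i:\phi_i=1\}\le C\lambda^4w$.

On $\mathcal G$, every object strictly between $\underline p_J$ and $\overline p_J$ has $\phi_i=1$. The first inequality in (10) converts the bound on their number into the required bound on the area. □

### 5.2 Approximate Symmetry

Put $\delta=Cw^2/\sqrt n$, with $C$ sufficiently large.

**Lemma 7.** *The path $p_J$ can be coupled with a random path $p^\circ$ such that $p^\circ$ and $-p^\circ$ have the same law, and $\sup_J|p_J-p^\circ|\le\delta$ with probability at least $1-C\kappa$.*

**Proof.** Take $A$ and $\gamma$ from (B). The measure $e^A\,dx$ is a product measure. Hence a coordinatewise increasing bijection $\Psi$ of $B_J$ carries it to a constant multiple of Lebesgue measure. The map $\Psi$ moves points by $O(w^2/\sqrt n)$.

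Consider the Poisson process on $B_J$ with this constant intensity and with label mean $\gamma s$. Define $p^\circ$ from it as $p_J$ was defined from the data. The map $(u,s,\xi)\mapsto(u,-s,-\xi)$ preserves the law of the process. For paths that avoid all objects, it takes the score of $p$ to the score of $-p$, up to an additive constant. These paths suffice to define the two envelopes: almost surely, any path can be raised slightly inside $B_J$ so that it avoids all objects and induces the same labels. Thus $p^\circ$ is symmetric.

The preimage of this process under $\Psi$ has intensity $e^A$ and label mean $\gamma s+O(w^2/n)$. The total variation distance between two Poisson processes is at most the $L_2$ distance between the square roots of their intensities. By (B), the preimage can therefore be coupled to equal the labeled sample in $B_J$, except with probability $C(\kappa+w^3/n)\le C\kappa$. Finally, $\Psi$ maps optimal paths to optimal paths and changes each by at most $\delta$ in the supremum norm. □

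### 5.3 Growth of the Empirical Risk

For an affine function $\ell$, let $\|\ell\|=\max_{[0,\Lambda]}|\ell|$ and
$$\operatorname{Err}(\ell)=\#\{i:\hat d_i\ne1_{s_i>\ell(u_i)}\}.$$

**Theorem 5.** *Assume (A) and (B), and put $\theta_0=n^{1/8+2\varepsilon}+\kappa w$. With high probability, for every isotonic classification and every $\ell$ with $\|\ell\|\le w$,*
$$\operatorname{Err}(\ell)-\operatorname{Err}(0)\ge M\big(c\|\ell\|^2-C\theta_0^2\big).$$
*This also holds for a sample of fixed size $n$.*

**Proof.** Write $\theta=\|\ell\|$, and let $p$ be the boundary path. Sums over $J$ run over the inner windows.

*Step 1: reduction to local paths.* We have
$$\operatorname{Err}(\ell)-\operatorname{Err}(0)=\sum_i(2\hat d_i-1)\big(1_{s_i>0}-1_{s_i>\ell(u_i)}\big).\tag{11}$$
This is a linear combination of the numbers of objects in four upper sets. By Lemma 1, replacing it by the corresponding integral against $f$ costs at most $C\lambda^3\sqrt n$. Discarding the region outside the inner windows costs $C\theta w$. Replacing $f(u,s)$ by $f(u,0)$ costs $C\theta^2\le C\theta w$. Integration over $s$ then leaves $\sum_JX_J(\ell,p)$, where
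$$X_J(\ell,p)=2\int_Jf(u,0)\big(|\ell(u)-p(u)|-|p(u)|\big)\,du.$$

Note that $|X_J|\le C\theta w$, and that $X_J$ is $C$-Lipschitz in each argument for the $L_1(J)$ norm. By Lemma 6 and Markov's inequality, with high probability,
$$\sum_J\int_J(\overline p_J-\underline p_J)\,du\le\lambda^5\sqrt n.\tag{12}$$
By Theorem 4, we may thus replace $p$ by $p_J$ on each window, at a total cost of $C\lambda^5\sqrt n$.

*Step 2: concentration.* Apply Hoeffding's inequality to each residue class of windows modulo three. Take a union bound over the polynomially many $\ell$ with integer values at $0$ and $\Lambda$, and round a general $\ell$ to one of them. With probability $1-O(n^{-2})$, for all $\ell$ under consideration,
$$\sum_JX_J(\ell,p_J)\ge\sum_J\mathbb EX_J(\ell,p_J)-C\theta w\sqrt{M\lambda}-C\sqrt n.\tag{13}$$

*Step 3: symmetry.* Lemma 7 shows that $\mathbb EX_J(\ell,p_J)$ and $\mathbb EX_J(\ell,-p_J)$ differ by at most $Cw(\kappa\theta+\delta)$. Since $\frac12(|\ell-p|+|\ell+p|)-|p|=(|\ell|-|p|)_+$, we obtain
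$$\mathbb EX_J(\ell,p_J)\ge c\,\mathbb E\int_J(|\ell|-|p_J|)_+\,du-Cw(\kappa\theta+\delta).\tag{14}$$

*Step 4: crossings.* Suppose $\theta\ge\theta_0$. On a quarter of $[0,\Lambda]$ we have $|\ell|\ge\theta/2$. This quarter contains at least $cM$ disjoint groups of four consecutive inner windows $J_1,\dots,J_4$.

Fix a group. The paths $p_{J_1}$ and $p_{J_4}$ are independent. By Lemma 7, with probability at least $1/4-o(1)$, the average of $p_{J_1}$ is at least $-\delta$ and the average of $p_{J_4}$ is at most $\delta$. By Theorem 4 and Lemma 6, with high probability, a boundary path $p$ satisfies $\sum_{j\le4}\int_{J_j}|p-p_{J_j}|\le\lambda^5w$.

When both events occur, continuity gives a point of the group at which $|p|\le\delta+\lambda^5\le\theta/8$. Since $p$ is 1-Lipschitz, $|p|\le\theta/4$ on a subinterval of length $\theta/8$. Therefore
$$\sum_{j\le4}\int_{J_j}(|\ell|-|p_{J_j}|)_+\,du\ge\theta^2/32-\lambda^5w\ge\theta^2/64.$$
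The first terms on the right of (14) thus sum to at least $cM\theta^2$. For $\theta<\theta_0$, they are nonnegative.

*Step 5: conclusion.* Collecting the estimates and using $Mw\asymp\sqrt n$, we get
$$\frac{\operatorname{Err}(\ell)-\operatorname{Err}(0)}M\ge c\theta^21_{\theta\ge\theta_0}-C\theta\big(w\sqrt{\lambda/M}+\kappa w\big)-Cw(\lambda^5+\delta).$$
Here $w\sqrt{\lambda/M}\le n^{1/8+2\varepsilon}$ and $w(\lambda^5+\delta)\le Cn^{1/4+3\varepsilon}$. The subtracted terms are therefore at most $C(\theta\theta_0+\theta_0^2)$, which proves the inequality.

It remains to fix the sample size. The event $\mathcal G$, the event of Theorem 4, and (13) fail with probability $O(n^{-2})$. They still hold with high probability after conditioning on $N(Q)=n$, an event of probability at least $c/\sqrt n$. Event (12) depends only on the objects in $\bigcup_JB_J$, a region of $P(x)$-measure $o(1)$. The restrictions of the Poisson and fixed-size samples to such a region are at total variation distance $o(1)$. □

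### 5.4 Proof of Theorem 1

Apply Lemma 2 to each of the $K-1$ binary problems. The excluded regions have area $O(R\sqrt n)$, so $\sum_i|\hat d_i-h^*(x_i)|\le CR\sqrt n$ with high probability. By the definition of $\tilde h_n$ and the triangle inequality, $\sum_i|\tilde h_n(x_i)-h^*(x_i)|\le CR\sqrt n$ as well. Empirical measures of symmetric differences of half-planes converge uniformly at the rate $n^{-1/2}$ [20]. Hence $\operatorname{dist}(\tilde h_n)\le CR/\sqrt n$.

In the coordinates of the $k$th binary problem, $\{\tilde h_n\ge k\}$ is therefore a half-plane $\{s>\ell_k(u)\}$ with $\|\ell_k\|\le CR\le w$. Since $\tilde h_n$ fits $\hat{\mathbf d}$ at least as well as $h^*$ does,
$$\sum_{k=2}^K\big(\operatorname{Err}_k(\ell_k)-\operatorname{Err}_k(0)\big)\le0.$$
The values of $M$ and of $\theta_0$ are comparable across $k$, so Theorem 5 gives $\max_k\|\ell_k\|\le C\theta_0$. By (3),
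$$\operatorname{dist}(\tilde h_n)\le C\theta_0/\sqrt n\le C\big(n^{-3/8+2\varepsilon}+n^{-\beta/4+4\varepsilon}\big).$$
Since $\varepsilon$ is arbitrarily small, this proves (1).

For (2), put $G(h)=\sum_i\big(|y_i-h^*(x_i)|-|y_i-h(x_i)|\big)$. Then $\hat h_n$ maximizes $G$, and $\mathbb EG(h)\le0$. All linear $h$ with $\operatorname{dist}(h)\le\tau n^{-1/3}$ agree with $h^*$ outside fixed strips of measure $C\tau n^{-1/3}$. By the maximal inequality for VC classes [20, Theorem 2.14.1], the supremum of $G$ over these classifiers has mean at most $C\tau^{1/2}n^{1/3}$.

Now move only the threshold $b_2$ of $h^*$, by up to $\tau^{1/2}n^{-1/3}$. Given the positions, $G$ runs through the partial sums of order $\tau^{1/2}n^{2/3}$ independent signs, with total drift $O(\tau n^{1/3})$. These sums fluctuate on the scale $\tau^{1/4}n^{1/3}$. By the functional central limit theorem, their maximum exceeds $\tau^{1/3}n^{1/3}$ with probability tending to one as $n\to\infty$ and then $\tau\to0$. Markov's inequality, applied to the supremum above, now gives (2). □

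## 6 Limits of Monotonization

### 6.1 Proof of Theorem 2

*Part 1.* Regularity is immediate from the formula for $\eta$. Denote the constant in the statement by $\varepsilon'$, which we may assume small, and use Sections 3–5 with $\varepsilon=\varepsilon'/10$. After rescaling, $f=1$ and
$$g=s/\sqrt n+\tfrac14\big(2|s|/\sqrt n\big)^\beta.$$
Put $\nu=n^{1/2-\beta/4-\varepsilon'}$ and $g'=\min\{g,\ (s+\nu)/\sqrt n\}$. The function $g'$ equals $(s+\nu)/\sqrt n$ outside the strip $|s|\le Cn^{1/4-\varepsilon'/\beta}$. Inside this strip, the two differ by at most $\nu/\sqrt n$.

Take $s=-\nu$ as the reference line. Then $g'$ satisfies (A), and it satisfies (B) with $\kappa^2=Cw\,n^{1/4-\varepsilon'/\beta}\nu^2/n$. Thus
$$\kappa w\le C\nu\,n^{3\varepsilon/2-\varepsilon'/(2\beta)}=o(\nu).$$
Since $\beta<3/2$, we also have $n^{1/8+2\varepsilon}=o(\nu)$, so $\theta_0=o(\nu)$. Return to the unshifted coordinates. For labels drawn with mean $g'$, Theorem 5 shows that, with high probability,
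$$\operatorname{Err}(\ell)-\operatorname{Err}(-\nu)=\sum_{-\nu<s_i\le\ell(u_i)}(2\hat d_i-1)>0\tag{15}$$
for every $\ell$ with $|\ell|\le\nu/2$ on the $u$-range of $Q$.

Since $g'\le g$, we can couple the two label vectors so that the true labels are the larger. Every isotonic classification of the true labels then dominates the smallest isotonic classification of the other labels. The sum in (15) is nondecreasing in $\hat{\mathbf d}$, so (15) also holds for the true labels. No such $\ell$ minimizes the empirical risk, and hence $\operatorname{dist}(\tilde h_n)\ge c\nu/\sqrt n$. Since $\varepsilon'$ is arbitrarily small, the constant $c$ can be removed.

*Part 2.* By Lemma 2, there is a deterministic set $E$ of measure $O(R/\sqrt n)$ such that, under either distribution, all isotonic classifications equal $1_{t>0}$ outside $E$ with high probability. On this event, $\hat{\mathbf d}$ is the smallest minimizer among monotone vectors with these prescribed values. That minimizer is a function of the positions and of the labels in $E$ alone. The Kullback–Leibler divergence between the two laws of these data is at most
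$$Cn\cdot\frac R{\sqrt n}\cdot n^{-3/4-2\varepsilon}=C\lambda^2n^{-2\varepsilon}.$$
Pinsker's inequality completes the proof. □

### 6.2 Proof of Theorem 3

The bound for $\hat h_n$ is the standard one for a VC class containing $h^*$ when $|\eta-\frac12|$ is bounded away from zero [21].

For $\tilde h_n$, rescale the cube by $n^{1/m}$. Every isotonic classification assigns label 1 to all objects in $H$. Consider the layer of width $\tau\le1$ just below $H$. We ignore its objects within a bounded distance of the boundary of the cube, as they form a vanishing fraction. For any other object $x_i$ of the layer, put $z=x_i-(1,\dots,1)$. Each of the following events forces $\hat d_i=1$:

- $y_i=1$, and $x_i^\uparrow\setminus H$ contains no other object.
- $y_i=0$, and $z^\uparrow\setminus H$ contains exactly two other objects, both labeled 1 and both dominated by $x_i$.

Indeed, if $\hat d_i=0$, then assigning label 1 to the one or three objects involved preserves monotonicity and lowers the error.

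The first event has probability at least $(\frac12-\mu)(1-C\tau^m)$. The second has probability at least a constant $c_0>0$, uniformly in $\tau\le1$ and $\mu\le1/4$. For small fixed $\tau$ and $\mu$, the sum exceeds $\frac12+\frac{c_0}2$.

The number of objects in the layer and the number of forced objects have means of order $n^{1-1/m}$. Their variances are $O(n^{1-1/m})$ by the Efron–Stein inequality, because resampling one object affects only objects of the layer within a bounded distance of its old and new positions.

Hence, with high probability, moving the boundary of $H$ across the layer lowers the error on $\hat{\mathbf d}$ by at least $cn^{1-1/m}$. The minimizer $\tilde h_n$ must then differ from $h^*$ on at least that many objects. By the relative deviation inequality for VC classes, this number is at most $2n\operatorname{dist}(\tilde h_n)+C\log n$ with high probability. The claim follows. □

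## 7 Conclusions

We studied how isotonic classification affects a linear classifier trained after it. With two attributes, the rates are those one would expect from smoothing with bandwidth $n^{-1/4}$: a bias of order $n^{-\beta/4}$ and a random error of order $n^{-3/8}$. The improvement observed in [1] thus has a rigorous counterpart, at the level of convergence rates, for every $\beta$-regular distribution with $\beta>4/3$. The improvement is not universal, since monotonization can worsen the rate below this threshold.

The analysis concerns exact empirical risk minimization under the absolute error loss, and it does not cover the particular algorithms tested in [1]. Three questions remain open: the factors hidden in $n^{o(1)}$, asymmetric linear losses, for which the reflection in Lemma 7 is unavailable, and the rates for smooth distributions with three or more attributes.

## Appendix

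### A.1 Proof of Lemma 1

*Part 1.* The positive and the negative objects form Poisson processes with bounded intensities. Triangles and boxes in $Q$ can be enclosed in polynomially many brackets of area at most one. Bernstein's inequality and a union bound give the claim.

*Part 2.* First let $F=V\cap B$, where $B$ is a box and $V$ is an upper or a lower set. Subdivide $B$ dyadically until the cells have area at most one. At level $j$, at most $2^{j+1}$ cells meet both $V$ and its complement, because each increasing diagonal of cells contains at most one such cell. Thus $F$ is a union of $O(2^j)$ cells from each level $j$, together with a remainder covered by $O(\sqrt{|B|}+1)$ final cells. Part 1 bounds the total error by $C\lambda^{3/2}(\sqrt{|B|}+1)$.

Now let $F$ be a corner set with apex $z$. For $x\in F$, the open box between $x$ and $z$ lies in $F$. Hence $|x^1-z^1|\,|x^2-z^2|\le|F|$. Splitting by the dyadic size of $|x^1-z^1|$, down to $1/n$, covers $F$ by $O(\lambda)$ disjoint boxes of area at most $2|F|+1$. Summing the previous bound proves part 2.

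*Part 3.* We use Shor's lower bound for up-right matching [16]. By Hall's theorem, it can be stated as follows: for $N$ independent uniform points in a box with independent fair signs, and $N$ large,
$$\mathbb E\max_{V\text{ upper}}S(V)\ge c\sqrt N\log^{3/4}N.$$

By part 1, it suffices to treat the polynomially many boxes $B$ with corners on a grid of mesh $1/n$. In such a box, write the sample as a superposition of a homogeneous process with fair signs and an independent remainder. The first process has $N\asymp|B|$ points, except with superpolynomially small probability. Choose $V$ to be optimal for this process. By Shor's bound and the bounded differences inequality, its sum is at least $(c\lambda^{3/4}-C\lambda^{1/2})\sqrt{|B|}$.

Given $V$, the remainder contributes a sum with mean $\int_{V\cap B}fg$. This mean is at most $CR|B|/\sqrt n\le\sqrt{|B|}$ in absolute value, and the deviation from it is at most $C\sqrt{\lambda|B|}$. For large $C$, the failure probabilities are smaller than any prescribed power of $1/n$. A union bound completes the proof. □

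### A.2 Proof of Lemma 3

Put $j=\lceil\lambda^{1/5}\rceil$ and $q=2^j$. We first show that an interval $J\subseteq I$ with $|J|\le n^{1/4-\zeta}$ and span $\sigma\ge n^\zeta$ can be divided into $q$ intervals $J_i$ whose spans satisfy
$$\sigma_i\le\sigma/q,\qquad\sum_i\sigma_i\ge\sigma/\lambda^6.\tag{16}$$

The box $B$ of $J$ lies in $Q\cap\{|s|\le3R\}$. When $B$ is scaled to the unit square, the graph of $p$ has $\ell_1$-length two. Cut it into $q$ pieces of equal $\ell_1$-length. Each dyadic group of $q2^{-l}$ pieces then has span at most $\sigma2^{-l}$. In particular, $\sigma_i\le\sigma/q$.

Let $\Gamma(J)$ be the score of $p$ on $J$ minus the score of its chord. Every monotone labeling of the objects in the interior of $B$ is induced by a path with the same ends as $p$: take the maximum of the lower boundary of $B$ and of the functions $s_i-|\cdot-u_i|$ over the objects labeled 0. Optimality of $p$ and parts 1 and 3 of Lemma 1 give
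$$\Gamma(J)\ge c\sigma\lambda^{3/4}.$$
By (4) and part 1, we also have $\Gamma(J_i)\le2\lambda^5(\sigma_i+1)$.

The difference $\Gamma(J)-\sum_i\Gamma(J_i)$ is the score of the inscribed polygon minus that of the chord. Dyadic refinement expresses it as a signed sum of values of $S$ on triangles. At level $l<j$ there are $2^l$ triangles, each of area at most $\sigma^24^{-l}$. On each of them, $|\int fg|\le\sigma2^{-l}$. By part 1, the difference is at most
$$C\big(j\sigma\sqrt\lambda+q\lambda\big)=o\big(\sigma\lambda^{3/4}\big).$$
Hence $2\lambda^5\sum_i(\sigma_i+1)\ge\sigma$. Since $q=n^{o(1)}$, this proves (16).

Next, choose at least $|I|/(16R)$ nonoverlapping blocks of length $8R$ in $I$. Divide each block into equal parts of length $l_0\in[\frac12n^{1/4-\zeta},n^{1/4-\zeta}]$. The average increment of $p$ over these parts has absolute value at most $l_0/2$. By continuity, some subinterval of length $l_0$ has exactly this average increment, and hence span at least $l_0/2\ge r$. Select one such subinterval in each block. Their spans sum to at least $|I|n^{-\zeta}/(64\lambda^2)$.

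Put $r'=2q\lambda^6r$. Whenever a selected interval has span $\sigma>r'$, divide it as in (16), and retain the pieces of span at least $\sigma/(2q\lambda^6)$. Each retained piece has span at least $r$, and their spans sum to at least $\sigma/(2\lambda^6)$.

Spans shrink by a factor of at least $q$ at each division, so the procedure stops after at most $2\lambda^{4/5}$ generations. The total span decreases by a factor of at most $(2\lambda^6)^{2\lambda^{4/5}}=n^{o(1)}$. The final spans lie in $[r,r']$, and $r'=rn^{o(1)}$. The number of final intervals is therefore at least $n^{-\zeta-o(1)}|I|/r\ge n^{-2\zeta}|I|/r$. □

## References

[1] W. Kotłowski and R. Słowiński, "On Nonparametric Ordinal Classification with Monotonicity Constraints," *IEEE Trans. Knowledge and Data Eng.*, vol. 25, 2013.

[2] A. Feelders, M. Velikova, and H. Daniels, "Two Polynomial Algorithms for Relabeling Non-Monotone Data," Technical Report UU-CS-2006-046, Utrecht Univ., 2006.

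[3] W. Duivesteijn and A. Feelders, "Nearest Neighbour Classification with Monotonicity Constraints," *Proc. ECML PKDD*, 2008.

[4] W. Pijls and R. Potharst, "Repairing Non-Monotone Ordinal Data Sets by Changing Class Labels," Econometric Institute Report EI 2014-29, 2014.

[5] C.F. Manski, "Maximum Score Estimation of the Stochastic Utility Model of Choice," *J. Econometrics*, vol. 3, 1975.

[6] J. Kim and D. Pollard, "Cube Root Asymptotics," *Annals of Statistics*, vol. 18, 1990.

[7] Q. Han, T. Wang, S. Chatterjee, and R.J. Samworth, "Isotonic Regression in General Dimensions," *Annals of Statistics*, vol. 47, 2019.

[8] Q. Han, "Set Structured Global Empirical Risk Minimizers Are Rate Optimal in General Dimensions," *Annals of Statistics*, vol. 49, 2021.

[9] J.L. Horowitz, "A Smoothed Maximum Score Estimator for the Binary Response Model," *Econometrica*, vol. 60, 1992.

[10] W.Y. Gao and S. Xu, "Two-Stage Maximum Score Estimator," arXiv:2009.02854.

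[11] M. Banerjee, C. Durot, and B. Sen, "Divide and Conquer in Nonstandard Problems and the Super-Efficiency Phenomenon," *Annals of Statistics*, vol. 47, 2019.

[12] M. Aizenman and J. Wehr, "Rounding Effects of Quenched Randomness on First-Order Phase Transitions," *Comm. Math. Physics*, vol. 130, 1990.

[13] M. Aizenman and R. Peled, "A Power-Law Upper Bound on the Correlations in the 2D Random Field Ising Model," *Comm. Math. Physics*, vol. 372, 2019.

[14] J. Ding and J. Xia, "Exponential Decay of Correlations in the Two-Dimensional Random Field Ising Model," *Inventiones Math.*, vol. 224, 2021.

[15] M. Aizenman, M. Harel, and R. Peled, "Exponential Decay of Correlations in the 2D Random Field Ising Model," *J. Statistical Physics*, vol. 180, 2020.

[16] P.W. Shor, "The Average-Case Analysis of Some On-Line Algorithms for Bin Packing," *Combinatorica*, vol. 6, 1986.

[17] T. Leighton and P. Shor, "Tight Bounds for Minimax Grid Matching with Applications to the Average Case Analysis of Algorithms," *Combinatorica*, vol. 9, 1989.

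[18] J. Ding and M. Wirth, "Correlation Length of the Two-Dimensional Random Field Ising Model via Greedy Lattice Animal," *Duke Math. J.*, vol. 172, 2023.

[19] F. Otto, M. Palmieri, and C. Wagner, "On Minimizing Curves in a Brownian Potential," arXiv:2503.12471.

[20] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[21] P. Massart and É. Nédélec, "Risk Bounds for Statistical Learning," *Annals of Statistics*, vol. 34, 2006.
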